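# Homotopy type and enumeration of the feasible sets of the consecutive ones problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The sets of nonzero 0/1-columns of length $m$ that form a consecutive ones matrix are the faces of a pure simplicial complex. We show that for $m\ge3$ it is homotopy equivalent to an explicit wedge of suspended smash products of real projective spaces. For $m\ge4$ it has 2-torsion and is not shellable. The corresponding complex of nontrivial rows of length $n\ge3$ is homotopy equivalent to a wedge of $n!/2-(n-1)!$ spheres of dimension $n-2$. We also give an exact formula for the number of vertices of the consecutive ones polytope, which determines the face numbers of both complexes.

*Keywords:* Consecutive ones problem; Independence systems; Homotopy type; Enumeration

## 1. Introduction

A 0/1-matrix has the *consecutive ones property* (it *is C1P*) if, after a suitable permutation of the columns, the ones of each row form an interval. The C1P matrices with $m$ rows and $n$ columns are the vertices of the *consecutive ones polytope* $P^{m,n}_{\rm C1}$. Optimizing over this polytope is NP-hard, but Oswald and Reinelt [12] showed that it takes linear time if $m$ or $n$ is fixed.

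Their algorithm runs through the maximal *feasible sets* of columns or rows, a set being feasible if it forms a C1P matrix. They prove that all maximal feasible sets of columns of length $m$ have the same cardinality, as the bases of a matroid do. For $m=3$ they are in fact the bases of a matroid. It is natural to ask how much of this structure survives for larger $m$. Is the complex $K_m$ of feasible sets of nonzero columns shellable, as matroid complexes are? If not, what does it look like?

In this paper we determine its homotopy type. For $m\ge3$,

$$K_m\ \simeq\ \bigvee_{\pi}\ \Sigma^{\,m+|\pi|-1}\bigwedge_{B\in\pi}\mathbb{RP}^{|B|-2},\tag{1}$$

where $\pi$ runs over the partitions of the $m$ rows into blocks of size at least 3 (Theorem 1). In particular, $K_m$ is not even a wedge of spheres for $m\ge4$. The faces of $K_m$ appear in [14] as one-dimensional convex codes, but we know of no earlier work on its topology.

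The complex $L_n$ of feasible sets of nontrivial rows has been studied in phylogenetics, as the *Kalmanson complex* [15] and as the link of the origin in the space of circular split networks [5], both on $n+1$ taxa. Devadoss and Petti [5] ask about its homotopy type; see also [4]. Terhorst [15] counts its vertices, edges, triangles, ridges and maximal faces, and leaves the general count as an open problem. We answer both questions (Theorems 2 and 3). The second answer also counts the vertices of $P^{m,n}_{\rm C1}$.

## 2. The complexes of feasible sets

Let $[n]=\{1,\dots,n\}$. We identify columns with subsets of $[m]$ and rows with subsets of $[n]$. The zero column can be added to any feasible set of columns. The zero row, the unit rows and the all-ones row can be added to any feasible set of rows. We leave these out, since they would only turn our complexes into cones.

**Definition 1.** The faces of $K_m$ are the feasible sets of nonempty subsets of $[m]$, read as columns. The faces of $L_n$ are the feasible sets of subsets $S\subseteq[n]$ with $2\le|S|\le n-1$, read as rows.

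By Lemma 1 of [12], $K_m$ is pure of dimension $2m-2$. We use the same symbol for a complex and its geometric realization.

**Example 1.** For $m=3$ the minimal infeasible sets of columns are $\{12,13,23\}$ and $\{1,2,3,123\}$ [16]. So $K_3$ is the join of the boundaries of a triangle and a tetrahedron, which is a 4-sphere. Its 12 maximal faces are the sets listed in Example 3 of [12], without the zero column.

Two sets *overlap* if they meet and neither contains the other. A collection of sets (repetitions allowed) is *overlap-connected* if the graph of overlapping pairs is connected. Its *atoms* are the classes of elements of its union that lie in the same members. The next two lemmas go back to Fulkerson and Gross [6] and underlie PQ-trees [3]. We include proofs for completeness.

**Lemma 1.** *Let $\mathcal R$ be an overlap-connected collection of nonempty subsets of a finite set, with union $U$.*

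*(a) A set that overlaps no member of $\mathcal R$ contains $U$, is disjoint from $U$, or lies in one atom.*

*(b) If $\mathcal R$ has at least two members, then in every ordering that makes the members intervals, $U$ and the atoms are intervals. The order of the atoms is unique up to reversal.*

**Proof.** (a) If the set contains a member $X$, then it contains every member overlapping $X$, and hence $U$. Otherwise it is contained in or disjoint from each member.

(b) Clearly $U$ is an interval. If $X$ and $Z$ both overlap $Y$, they stick out on the same side of $Y$ exactly when $X\cap Y$ and $Z\cap Y$ are comparable by inclusion. Hence the left-right orientation of one overlapping pair determines that of all others.

Let $x,y$ lie in different atoms. After exchanging them if necessary, there is a path $X_1,\dots,X_s$, $s\ge2$, of overlapping members with $x\in X_1$ in which only $X_s$ contains $y$. The interval $X_1\cup\dots\cup X_{s-1}$ contains $x$ but not $y$. So $x$ precedes $y$ exactly when $X_s$ sticks out to the right of $X_{s-1}$. The same path serves for all elements of the two atoms, which proves (b). □

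**Lemma 2.** *Suppose that a collection of nonempty proper subsets of a finite set $X$ covers $X$ and has a connected intersection graph. Then exactly one component of its overlap graph has union $X$. This* top component *has at least two members, and every other set of the collection lies in one of its atoms.*

**Proof.** Choose a component whose union $U$ is maximal. By Lemma 1(a) and maximality, every set is contained in $U$ or disjoint from it. Connectedness gives $U=X$. Since the sets are proper, the component has at least two members, and by Lemma 1(a) each other set lies in an atom. Overlapping sets meet, so the union of any other component lies in a single atom. □

We use three standard facts from topology [2,8,9].

* **(T1)** Let $X=\bigcup X_i$ and $Y=\bigcup Y_i$ be finite covers of CW complexes by subcomplexes. Suppose that a map $X\to Y$ restricts to a homotopy equivalence $\bigcap_{i\in E}X_i\to\bigcap_{i\in E}Y_i$ for each nonempty index set $E$ (both sides may be empty). Then it is a homotopy equivalence.
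* **(T2)** A map of CW pairs that is a homotopy equivalence on both members induces one on the quotients. The pushout of a homotopy equivalence along the inclusion of a subcomplex is a homotopy equivalence.
* **(T3)** Let $A\subseteq A'$ be simplicial complexes and $a$ a vertex. If the set of faces of $A'$ outside $A$ is closed under adding and deleting $a$, then $A'$ collapses to $A$.

## 3. Connected sets of columns

In this section $m\ge2$ and $K=K_m$. *Row $i$* of a face $\sigma$ is the set $\{v\in\sigma: i\in v\}$. It is *full* if it equals $\sigma$.

**Definition 2.** A face is *connected* if the intersection graph of its $m$ rows is connected. The other faces form a subcomplex $D=D_m$.

A connected face has no empty row. We will show that $K/D\simeq\Sigma^m\mathbb{RP}^{m-2}$ by comparing $K$ with a space in which the order of the columns is remembered.

**Definition 3.** A *layout* is a tuple of intervals $I_i=[l_i,r_i]$, $i\in[m]$, with $l_i\le r_i$ and union $[0,1]$. The space of layouts is $\Omega$. A *state* is a vector $p\in\{0,1,2\}^m$ with at least one entry 1. States are ordered componentwise.

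Given a layout and a point $t\in[0,1]$ that is not an endpoint, let $p_i(t)$ be 0, 1 or 2 according as $t$ lies before, in or after $I_i$. As $t$ increases, $p(t)$ runs through a chain of states and spends some time $\mu_p$ in state $p$. Conversely, weights $\mu_p\ge0$ with sum 1 on a chain come from exactly one layout, namely

$$l_i=\sum_{p_i=0}\mu_p,\qquad r_i=\sum_{p_i\le1}\mu_p .$$

Thus $\Omega$ is a simplicial complex whose faces are the chains of states. The rule $\phi(p)=\{i:p_i=1\}$ defines a simplicial map $\phi:\Omega\to K$.

The *reflection* $t\mapsto1-t$ acts on states by $p_i\mapsto2-p_i$ and leaves $\phi$ unchanged. For a subcomplex $A\subseteq K$ let $\tilde A=\phi^{-1}(A)$, and let $\hat A$ be the quotient of $\tilde A$ by the reflection. After barycentric subdivision, all $\hat A$ are subcomplexes of the CW complex $\hat K$. The map $\phi$ induces maps $\hat A\to A$.

**Lemma 3.** $\hat K/\hat D\simeq\Sigma^m\mathbb{RP}^{m-2}$.

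**Proof.** A layout lies outside $\tilde D$ exactly when the open intervals $(l_i,r_i)$ have a connected intersection graph. We translate and scale such a layout so that its lengths $\ell_i>0$ have sum 1 and its midpoints $c_i$ have sum 0. Then $\ell$ lies in an open $(m-1)$-simplex $\Delta^\circ$, the vector $c$ lies in a vector space $V$ of dimension $m-1$, and the reflection is $c\mapsto-c$. Put

$$g(\ell,c)=\min_{T}\ \max_{ij\in T}\ \frac{2|c_i-c_j|}{\ell_i+\ell_j},$$

where $T$ runs over the spanning trees on $[m]$. The intersection graph is connected exactly when $g(\ell,c)<1$.

The function $g$ is continuous and satisfies $g(\ell,sc)=|s|\,g(\ell,c)$. Hence $(\ell,c)\mapsto(\ell,c/(1-g(\ell,c)))$ is a homeomorphism from $\Omega\setminus\tilde D$ onto $\Delta^\circ\times V$ that commutes with $c\mapsto-c$. So $\hat K/\hat D$ is the one-point compactification of $\Delta^\circ\times(V/\pm1)$. This is the smash product of $S^{m-1}$ with the suspension of $\mathbb{RP}^{m-2}$. □

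The fibres of $\hat K\to K$ can be disconnected, because groups of intervals nested in another interval can be permuted and reflected. The next lemma shows that these identifications do not affect the homotopy type of the quotient.

**Lemma 4.** *The map $\hat K/\hat D\to K/D$ is a homotopy equivalence.*

**Proof.** Call a subcomplex $A\supseteq D$ *good* if $\hat A/\hat D\to A/D$ is a homotopy equivalence. We build up $K$ through good subcomplexes.

*Step 1: faces with a full row.* For $\emptyset\ne E\subseteq[m]$ let $F_E$ consist of the faces all of whose columns contain $E$, and let $F$ be the union of the $F_E$. The column $E$ can be put at the end of a valid ordering of any face of $F_E$. So $F_E$ is a cone with apex $E$.

A face of $F_E$ lies in $D$ exactly when it has an empty row. Hence $F_E\cap D$ is also a cone with apex $E$ if $E\ne[m]$, and it is empty as a space if $E=[m]$.

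The preimage of $F_E$ consists of the layouts with $I_i=[0,1]$ for $i\in E$. The preimage of $F_E\cap D$ consists of those among them in which some interval is a point. The first set is star-shaped about the layout with $I_i=[0,1]$ for $i\in E$ and $I_i=\{1/2\}$ otherwise. So is the second if $E\ne[m]$. The straight-line contraction to this layout commutes with the reflection, so the quotients of both sets are contractible.

Since $F_E=\bigcap_{i\in E}F_{\{i\}}$, fact (T1) shows that $\hat F\to F$ and $\hat F\cap\hat D\to F\cap D$ are homotopy equivalences. By (T2), the subcomplex $A_0=F\cup D$ is good.

*Step 2: types.* Lemma 2 applies to the rows of each face $\sigma\notin A_0$. Let $R\subseteq[m]$ index the top component. Call $v\cap R$ the *trace* of a column $v$, and let $\rho$ be the set of traces of the columns of $\sigma$. The traces correspond to the atoms of the top component. For $j\notin R$, all columns of $\sigma$ containing $j$ have the same trace $f(j)$. We call $(R,\rho,f)$ the *type* of $\sigma$.

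Conversely, a face has this type as soon as its set of traces on $R$ is $\rho$, and each $j\notin R$ occurs in some column, but only in columns of trace $f(j)$.

Let $\tau\subseteq\sigma$ both lie outside $A_0$. Rows that overlap in $\tau$ overlap in $\sigma$, so $R(\tau)$ lies in one overlap component of $\sigma$. If this were not the top component, then $\tau$ would lie in one atom of the top component and would have a full row. Hence $R(\tau)\subseteq R(\sigma)$. If equality holds, then $\rho(\tau)\subseteq\rho(\sigma)$ and the two maps $f$ agree.

We may therefore add the faces outside $A_0$ one type at a time, in lexicographic order of $(|R|,|\rho|)$, and obtain a subcomplex at each stage. Suppose that $A$ is good and that $A'$ arises by adding the type $(R,\rho,f)$. We show that $A'$ is good.

Let $\gamma$ be a chain of states such that $\phi(\gamma)$ has this type. By Lemma 1(b), states of equal trace are consecutive in $\gamma$, and the traces occur in one of two opposite orders of $\rho$, which do not depend on $\gamma$. This splits these chains into two classes $\Gamma^+$ and $\Gamma^-$ that are exchanged by the reflection. Let $<$ be the order of $\rho$ belonging to $\Gamma^+$. If $p\in\gamma\in\Gamma^+$ has trace $b$, then:

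1. For $i\in R$, the entry $p_i$ is 0, 1 or 2 according as $b$ precedes, is among, or follows the traces containing $i$.
2. For $i\notin R$, we have $p_i=0$ if $b<f(i)$, and $p_i=2$ if $b>f(i)$.

*Step 3: the case $R\ne[m]$.* Fix $j\notin R$ and regard $a=f(j)$ as a column. We claim that the faces of our type are closed under adding and deleting $a$.

To add $a$, take a valid ordering and insert $a$ directly before the block of columns of trace $a$. On the rows in $R$ the new column duplicates its right neighbour. Every other row lies within one block and is not interrupted. So the result is feasible, and it has the same type. Deleting $a$ also preserves the type, because a column containing $j$ remains and has trace $a$. By (T3), $A'$ collapses to $A$.

Now define a state $q$. For $i\in R$ let $q_i$ be given by rule 1 with $b=a$. For $i\notin R$ let $q_i=2$ if $f(i)<a$, and $q_i=0$ otherwise. Then $\phi(q)=a$. Rules 1 and 2 show that a state $p\in\gamma\in\Gamma^+$ satisfies $p\le q$ if its trace precedes $a$, and $p\ge q$ otherwise. So $\gamma\cup\{q\}$ is a chain. By the previous paragraph, $\Gamma^+$ is closed under adding and deleting $q$.

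By (T3), the complex $\tilde A\cup\Gamma^+$ collapses to $\tilde A$. Performing the reflected deformation on $\tilde A\cup\Gamma^-$ at the same time shows that $\hat A$ is a deformation retract of $\hat A'$. Hence $A'$ is good.

*Step 4: the case $R=[m]$.* The type consists of the single face $\rho$. By rule 1, each of $\Gamma^+$ and $\Gamma^-$ consists of one chain, which $\phi$ maps bijectively onto $\rho$. So $\hat A'\setminus\hat A\to A'\setminus A$ is a bijection of sets of points. As all spaces are compact Hausdorff, $A'/D$ is the pushout of

$$A/D\ \longleftarrow\ \hat A/\hat D\ \longrightarrow\ \hat A'/\hat D .$$

By (T2), $A'$ is good. □

## 4. The homotopy type for a fixed number of rows

It remains to put the connected pieces together. We use restriction maps for this, as in the familiar stable splittings of products (cf. [1]), and then a dimension count to avoid suspending.

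**Theorem 1.** *For $m\ge3$, the homotopy equivalence (1) holds. The wedge is taken over all partitions $\pi$ of $[m]$ whose blocks have size at least 3, and $|\pi|$ is the number of blocks.*

**Proof.** For any partition $\pi$ of $[m]$ let $K_\pi$ consist of the faces in which every column lies in a block of $\pi$. A block-diagonal matrix is C1P exactly when its blocks are. So $K_\pi$ is the join of copies of $K_{|B|}$, $B\in\pi$. Moreover $K_\pi\cap K_{\pi'}=K_{\pi\wedge\pi'}$, where $\pi\wedge\pi'$ is the coarsest common refinement.

List the partitions as $\pi_0,\dots,\pi_N$, with each after all its proper refinements, and put $K^{(s)}=K_{\pi_0}\cup\dots\cup K_{\pi_s}$. Then $K^{(0)}$ is the simplex on the unit columns and $K^{(N)}=K_m$. For $s\ge1$ and $\pi=\pi_s$ we have

$$W_s:=K^{(s)}/K^{(s-1)}=K_\pi\Big/\bigcup_{\pi'<\pi}K_{\pi'},$$

where $\pi'<\pi$ means proper refinement.

If $\pi$ has a block $\{i\}$, both complexes on the right are cones with apex $\{i\}$, and $W_s$ is contractible. Otherwise $W_s$ is the one-point compactification of the product of an open $(|\pi|-1)$-simplex with the spaces $K_{|B|}\setminus D_{|B|}$. Lemmas 3 and 4 then give

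$$W_s\simeq\Sigma^{|\pi|-1}\bigwedge_{B\in\pi}\Sigma^{|B|}\mathbb{RP}^{|B|-2}.$$

This is contractible if some block has size 2, and otherwise it is the summand of $\pi$ in (1). So we must show that $K_m\simeq\bigvee_sW_s$.

Define $r_\pi:K_m\to K_\pi$ by sending a vertex $v$ to the barycentre of the nonempty columns $v\cap B$, $B\in\pi$, and extending affinely. This is well defined because deleting rows preserves feasibility. The map $r_\pi$ is the identity on $K_\pi$ and sends $K_{\pi'}$ into $K_{\pi\wedge\pi'}$. Let $\psi_s:K_m\to W_s$ be $r_{\pi_s}$ followed by the quotient map. For $t<s$ we have $\pi_s\wedge\pi_t<\pi_s$. Hence the restriction of $\psi_s$ to $K^{(s)}$ is the quotient map onto $K^{(s)}/K^{(s-1)}$.

We claim that $\psi_1,\dots,\psi_s$ induce an isomorphism

$$\tilde H_*(K^{(s)})\longrightarrow\bigoplus_{t=1}^s\tilde H_*(W_t)\tag{2}$$

in reduced integral homology. This is clear for $s=0$. Assume it for $s-1$. Since $\psi_1,\dots,\psi_{s-1}$ are defined on $K^{(s)}$, the map $\tilde H_*(K^{(s-1)})\to\tilde H_*(K^{(s)})$ is injective. Therefore

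$$0\to\tilde H_*(K^{(s-1)})\to\tilde H_*(K^{(s)})\to\tilde H_*(W_s)\to0$$

is exact, and the five lemma gives (2).

Up to homotopy, each $W_s$ is a CW complex with one vertex and all other cells of dimension at least $m+1$. In the product of these complexes, the cells outside the wedge have dimension at least $2m+2$. Since $\dim K_m=2m-2$, cellular approximation deforms $(\psi_1,\dots,\psi_N)$ to a map $K_m\to\bigvee_sW_s$. By (2) this map is an isomorphism on homology.

The wedge is simply connected, and so is $K_m$. Indeed, any two columns are feasible together with the column $\{1\}$: put $\{1\}$ first, followed by a column containing 1 if there is one. Thus the 1-skeleton of $K_m$ lies in the star of $\{1\}$. Whitehead's theorem completes the proof. □

**Example 2.** We recover $K_3\simeq S^4$. The next cases are

$$K_4\simeq\Sigma^4\mathbb{RP}^2,\qquad K_5\simeq\Sigma^5\mathbb{RP}^3,\qquad K_6\simeq\Sigma^6\mathbb{RP}^4\vee\bigvee_{10}S^9 .$$

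**Corollary 1.** *Let $m\ge3$.*

*(a) $K_m$ is $m$-connected, and $H_{m+1}(K_m;\mathbb Z)=\mathbb Z/2$ for $m\ge4$.*

*(b) The dimension of $\tilde H_{2m-1-k}(K_m;\mathbb Q)$ is the number of partitions of $[m]$ into $k$ blocks of odd size at least 3.*

*(c) $K_m$ is shellable only for $m=3$. For $m=6$ and $m\ge8$ it is not Cohen–Macaulay over any field.*

**Proof.** A summand with $k$ blocks has its lowest cell, apart from the base point, in dimension $m+2k-1$. The summand with one block is $\Sigma^m\mathbb{RP}^{m-2}$. This gives (a).

The space $\mathbb{RP}^{b-2}$ is rationally acyclic for even $b$, and it has the rational homology of $S^{b-2}$ for odd $b$. This gives (b).

A shellable complex is homotopy equivalent to a wedge of spheres, and a Cohen–Macaulay complex has no reduced homology below its top dimension [2]. So (c) follows from Example 1, from (a), and from (b) with $k=2$ or $k=3$. □

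## 5. The homotopy type for a fixed number of columns

Let $n\ge3$. The maximal faces of $L_n$ correspond to the $n!/2$ orderings $\omega$ of $[n]$ up to reversal [12]. Let $\Delta_\omega$ be the simplex on the intervals of $\omega$ with $2$ to $n-1$ elements.

The families without overlapping pairs form a subcomplex $T\subseteq L_n$, the *tree complex*. We use two known facts.

* $T$ has dimension $n-3$ and is homotopy equivalent to a wedge of $(n-1)!$ spheres of this dimension [13,17].
* $T_\omega=T\cap\Delta_\omega$ is the complex of noncrossing diagonals of an $(n+1)$-gon, which is an $(n-3)$-sphere [11].

**Theorem 2.** *For $n\ge3$, the complex $L_n$ is homotopy equivalent to a wedge of $n!/2-(n-1)!$ spheres of dimension $n-2$.*

**Proof.** The complex $L_3$ is the boundary of a triangle, so let $n\ge4$. Form $L'$ by attaching to $T$ a cone over each $T_\omega$. Map $L'$ to $L_n$ by fixing $T$ and sending each apex to the barycentre of $\Delta_\omega$. We apply (T1) to the covers by the cones and by the simplices $\Delta_\omega$. Single members of both covers are contractible.

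Consider at least two orderings, distinct up to reversal, and let $\mathcal I$ be the set of their common intervals with $2$ to $n-1$ elements. The intersection of their simplices is the simplex on $\mathcal I$. The intersection of their cones is the complex of overlap-free subsets of $\mathcal I$. If $\mathcal I$ is empty, both are empty. Otherwise it suffices to find a member of $\mathcal I$ that overlaps no other, for then the second complex is a cone.

Take an overlap component of $\mathcal I$. If it has one member, we are done. If not, Lemma 1 shows that its union and its atoms are common intervals that overlap no member of $\mathcal I$. If the union were $[n]$ and all atoms were singletons, our orderings would coincide up to reversal. So one of these sets belongs to $\mathcal I$. This proves $L'\simeq L_n$.

Now consider the $(n-1)!$ orderings $\omega=(1,\omega_2,\dots,\omega_n)$. Let $\tau_\omega$ be the set of initial segments of $\omega$ with $2$ to $n-1$ elements. It is an $(n-3)$-face of $T_\omega$, and it lies in $T_{\omega'}$ for no other ordering $\omega'$ that starts with 1. Reading off the coefficients of these faces therefore maps $H_{n-3}(T)\cong\mathbb Z^{(n-1)!}$ onto $\mathbb Z^{(n-1)!}$. This map must be an isomorphism, so these spheres $T_\omega$ form a basis of $H_{n-3}(T)$.

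Hence the union $T'$ of $T$ with these $(n-1)!$ cones is acyclic. For $n\ge5$ it is simply connected, because $T$ is. For $n=4$ it collapses through the free edges $\tau_\omega$ onto a graph, which must be a tree. In both cases $T'$ is contractible. So $L'\simeq L'/T'$, which is a wedge of one $(n-2)$-sphere for each remaining cone. □

For $n=4$ and $n=5$ the theorem gives the reduced Euler characteristics $6$ and $-36$. Both agree with the face numbers computed in [15, Table 1].

**Corollary 2.** *Let $m,n\ge3$. A deterministic algorithm that decides by membership queries whether an unknown set of columns of length $m$ is feasible must, in the worst case, query all $2^m-1$ nonzero columns. For rows of length $n$ it must query all $2^n-n-2$ vertices of $L_n$.*

**Proof.** If fewer queries always suffice, then the complex is contractible [10]. Neither $K_m$ nor $L_n$ is contractible. □

## 6. The number of vertices of $P^{m,n}_{\rm C1}$

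Lemma 2 also allows us to count feasible sets. We decompose once with a fixed ordering and once without, and then eliminate the series that counts the top components. Hanlon [7] counted interval graphs by a substitution argument of a similar kind.

Give a family $\mathcal F$ of distinct nonempty sets the weight $(w-1)^{|\mathcal F|}$. Let $N_n(w)$ be the total weight of the feasible families of nonzero rows of length $n$. For $n\ge3$,

$$N_n(w)=w^{n+1}\sum_{\sigma\in L_n}(w-1)^{|\sigma|},$$

so $N_n$ encodes the face numbers of $L_n$. Define the formal power series

$$\Theta(u)=\sum_{n\ge0}w^{\binom{n+1}2}u^n,\qquad Z(u)=\log\Theta(u)+\frac12\left(u+\frac1{\Theta(u)}-1-\frac{w-1}{w}\bigl(\Theta(u)-1\bigr)\right).$$

Note that $Z(u)=u+O(u^2)$.

**Theorem 3.** *For $n\ge1$,*

$$N_n(w)=(n-1)!\;[u^{n-1}]\ \Theta'(u)\left(\frac{u}{Z(u)}\right)^{n}.\tag{3}$$

*If $N_n(w)=\sum_jc_{n,j}w^j$, then $P^{m,n}_{\rm C1}$ has exactly $\sum_jc_{n,j}(j+1)^m$ vertices for every $m\ge1$.*

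**Proof.** Let $G(z)=\sum_{n\ge0}N_n(w)z^n/n!$, with $N_0=1$. The series $\Theta(u)$ is the ordinary generating function of the families of intervals of a fixed linear order.

Call a family on a nonempty ground set $X$ *connected* if it covers $X$ and has a connected intersection graph. Let $C(z)$ be the exponential generating function of the connected feasible families. Let $C_0(u)$ be the ordinary generating function of the connected families of intervals. Every family splits uniquely into uncovered elements and connected families. Hence

$$G=\exp(z+C),\qquad \Theta=\frac1{1-u-C_0}.\tag{4}$$

The set $X$ can be freely added to or removed from a family. So the families containing $X$, all of which are connected, make up the fraction $(w-1)/w$ of the total weight.

By Lemma 2, any other connected family consists of a top component together with a family on each of its atoms. Conversely, any overlap-connected family with at least two members and union $X$, together with any families on its atoms, arises in this way exactly once. The result is feasible exactly when all these pieces are.

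Let $q_k$ be the total weight of the overlap-connected families of at least two intervals of $1<\dots<k$ that cover $[k]$ and have singleton atoms. Put $Q(s)=\sum_kq_ks^k$. By Lemma 1(b), a feasible top component admits exactly two orders of its atoms. So the feasible top components on $k$ given atoms have total weight $k!\,q_k/2$. This gives

$$C=\frac{w-1}w(G-1)+\frac12Q(G-1),\qquad C_0=\frac{w-1}w(\Theta-1)+Q(\Theta-1).$$

Since $G=1+wz+\cdots$, there is a unique series $z(u)$ over $\mathbb Q(w)$ without constant term such that $G(z(u))=\Theta(u)$. After this substitution $Q$ can be eliminated:

$$2C(z(u))=C_0(u)+\frac{w-1}{w}\bigl(\Theta(u)-1\bigr).$$

Inserting $C=\log G-z$ and $C_0=1-u-1/\Theta$ from (4) yields $z(u)=Z(u)$. Thus $G(Z(u))=\Theta(u)$, and Lagrange inversion gives (3).

Finally, the number of matrices with $m$ rows whose set of nonzero rows is a given $k$-set equals

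$$\sum_j(-1)^{k-j}\binom kj(j+1)^m .\tag{5}$$

This is the image of $(w-1)^k$ under the linear map $w^j\mapsto(j+1)^m$. Summing over all feasible families proves the last statement. □

The theorem also determines the face numbers of $K_m$. If $f_k$ faces have $k$ vertices, then counting by columns shows that $P^{m,n}_{\rm C1}$ has

$$\sum_kf_k\sum_j(-1)^{k-j}\binom kj(j+1)^n$$

vertices. The inner sum vanishes for $k>n$ and equals $n!$ for $k=n$. So the $f_k$ are obtained by solving a triangular system.

**Example 3.** Formula (3) gives $N_3=3w^6-3w^5+w^4$ and

$$N_4=12w^{10}-30w^8+15w^7+10w^6-6w^5 .$$

Substituting $w=1+y$ in $N_4/w^5$ gives $1+10y+45y^2+90y^3+60y^4+12y^5$, in agreement with [15, Table 1]. The number of vertices of $P^{m,4}_{\rm C1}$ is

$$12\cdot11^m-30\cdot9^m+15\cdot8^m+10\cdot7^m-6\cdot6^m .$$

For $m=3$ this equals $3916$. By Example 1, the same number is obtained by removing from the $4096$ matrices the $156$ that contain the first forbidden set and the $24$ that contain the second.

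## 7. Concluding remarks

Theorem 1 has a direct meaning for physical mapping, where one observes the pairwise overlaps of $m$ intervals $I_1,\dots,I_m$ on a line. The lengths $|I_i\cap I_j|$ determine the lengths of all intersections, since $|\bigcap_{i\in S}I_i|=\min_{i,j\in S}|I_i\cap I_j|$. By inclusion–exclusion they determine, for each nonzero column $v$, the measure of the set of points lying in exactly the intervals indexed by $v$. This is a continuous form of an observation in [6]. It follows that the space of all matrices $(|I_i\cap I_j|)$ of trace 1 is homeomorphic to $K_m$. For $m\ge3$ it therefore has the homotopy type (1).

We have not determined the homotopy types of the links in $K_m$. Nor have we treated the simultaneous consecutive ones property mentioned in [12], for which the insertion of a column in Step 3 of Lemma 4 would need a new justification.

## References

[1] A. Bahri, M. Bendersky, F.R. Cohen, S. Gitler, The polyhedral product functor: a method of decomposition for moment-angle complexes, arrangements and related spaces, Adv. Math. 225 (2010) 1634–1668.

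[2] A. Björner, Topological methods, in: Handbook of Combinatorics, Elsevier, Amsterdam, 1995, pp. 1819–1872.

[3] K.S. Booth, G.S. Lueker, Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms, J. Comput. System Sci. 13 (1976) 335–379.

[4] S.L. Devadoss, C. Durell, S. Forcey, Split network polytopes and network spaces, arXiv:1905.11225, 2019.

[5] S.L. Devadoss, S. Petti, A space of phylogenetic networks, SIAM J. Appl. Algebra Geom. 1 (2017) 683–705.

[6] D.R. Fulkerson, O.A. Gross, Incidence matrices and interval graphs, Pacific J. Math. 15 (1965) 835–855.

[7] P. Hanlon, Counting interval graphs, Trans. Amer. Math. Soc. 272 (1982) 383–426.

[8] A. Hatcher, Algebraic Topology, Cambridge University Press, Cambridge, 2002.

[9] J. Jonsson, Simplicial Complexes of Graphs, Lecture Notes in Mathematics, Vol. 1928, Springer, Berlin, 2008.

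[10] J. Kahn, M. Saks, D. Sturtevant, A topological approach to evasiveness, Combinatorica 4 (1984) 297–306.

[11] C.W. Lee, The associahedron and triangulations of the $n$-gon, European J. Combin. 10 (1989) 551–560.

[12] M. Oswald, G. Reinelt, The weighted consecutive ones problem for a fixed number of rows or columns, Oper. Res. Lett. 31 (2003) 350–356.

[13] A. Robinson, S. Whitehouse, The tree representation of $\Sigma_{n+1}$, J. Pure Appl. Algebra 111 (1996) 245–253.

[14] Z. Rosen, Y.X. Zhang, Convex neural codes in dimension 1, arXiv:1702.06907, 2017.

[15] J. Terhorst, The Kalmanson complex, arXiv:1102.3177, 2011.

[16] A. Tucker, A structure theorem for the consecutive 1's property, J. Combin. Theory Ser. B 12 (1972) 153–162.

[17] K. Vogtmann, Local structure of some $\mathrm{Out}(F_n)$-complexes, Proc. Edinburgh Math. Soc. 33 (1990) 367–379.
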